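# A Sharp Threshold for Efficient and Optimal Bandit Clustering

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study fixed-confidence single-linkage clustering of $M$ Gaussian arms with identity covariance in a fixed dimension $d$. Known optimal algorithms repeatedly compute the closest instance with a different clustering, a problem that ranges over exponentially many splits of a cluster. We ask when optimal sample complexity is compatible with polynomial running time. For means in the unit cube with clustering gap $\Delta$, the answer is governed by $D=M\Delta^{d+2}$. We give a polynomial-time algorithm, with degree depending on $d$, whose leading term in $\log(1/\delta)$ is within a factor $1+O(D^{-1/(d+3)}+D^{-1})$ of the instance-wise lower bound. For $d\ge2$ this threshold is sharp in the worst case. If $D$ may be polynomially small, every polynomial-time algorithm loses a factor polynomial in $M$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Under the randomized exponential time hypothesis, order-optimality already fails when $D$ may be a fixed negative power of $\log M$. These lower bounds allow lower-order terms polynomial in $M$ and $1/\Delta$. The same algorithm is also order-optimal, for any $D$, whenever $\Delta$ is at least a constant fraction of the smallest inter-cluster distance.**

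***Index Terms*—Pure Exploration, Bandit Clustering, Computational Threshold, Sample Complexity**

## I. Introduction

In a fixed-confidence pure exploration problem, a learner pulls the arms of a stochastic bandit until it can answer a question about their parameters with error probability at most $\delta$. On an instance $\theta$ this takes at least about $T^*(\theta)\log(1/\delta)$ pulls, where $T^*(\theta)$ is defined by a max–min problem [1]. Track-and-Stop [1] attains the bound by solving that problem in every round. Later methods need only the inner minimization, which finds the *closest alternative* to the current estimate [2], [3]. Chandran, Reddy and Bhashyam [4] go further: their CEPE rule reuses the closest alternative already computed by the stopping rule. The cost of that one minimization remains.

For best arm identification this cost is small. CEPE, however, grew out of Bandit Online Clustering (BOC) [5], [6], in which the arms are to be grouped by single linkage on their means. There the minimization ranges over all splits of every cluster. The algorithms of [5], [6] with optimality guarantees rely on solving it. The faster gap-based algorithms of [6], [7] have bounds in terms of gaps instead of $T^*$. Efficient algorithms are known for the different model in which the arms of a cluster share one mean [8], [9], and computational barriers have been studied for non-adaptive clustering in high dimension [10]. In computational geometry, Chambers et al. [11] show by reduction from planar 3-SAT that best-case connectivity of imprecise points is NP-hard, and they give approximations for the worst case. These results leave open when BOC can be solved both optimally and in polynomial time.

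We answer this question for Gaussian arms with identity covariance in fixed dimension. (1) We show that, once a net of *anchor* arms is sampled accurately, polynomially many alternatives can replace all the others. (2) This gives a polynomial-time algorithm, Anchor-and-Verify. For means in the unit cube, its leading constant is $(1+o(1))T^*$ as $M\Delta^{d+2}\to\infty$. For clusters with a constant relative gap, it is $O(T^*)$. (3) For every $d\ge2$, we show that the threshold $M\Delta^{d+2}\approx1$ cannot be lowered by a polynomial factor unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Under the randomized exponential time hypothesis it is sharp up to a polylogarithmic factor. These lower bounds hold for arbitrary sampling and stopping rules.

## II. System Model

Arm $m\in[M]$ produces independent samples from $N(\theta_m,I_d)$, where $\theta_m\in\mathbb R^d$ is unknown. The number of clusters $K$ is known and $2\le K<M$. We write $\Lambda=\log(1/\delta)$. The letters $C,c$ denote positive constants that depend only on $d$, and also on $K$ in the lower bound.

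Let $P$ be a partition of $[M]$ into $K$ blocks and let $\lambda\in(\mathbb R^d)^M$. A *split* divides one block into nonempty sets $A,B$. Its *width* is $\min_{a\in A,b\in B}|\lambda_a-\lambda_b|$. Let $r_P(\lambda)$ be the largest width of a split, and let $s_P(\lambda)$ be the smallest distance between arms in different blocks.

As in [6], the instance set $\Theta$ consists of all $\theta$ with $r_P(\theta)<s_P(\theta)$ for some $P$. This $P$ is unique and is the single-linkage clustering $\mathcal C(\theta)$. We then write $r=r_P(\theta)$ and $s=s_P(\theta)$, and call $\Delta(\theta)=s-r$ the *gap*. Each cluster is connected by links of length at most $r$. If every arm moves by at most $\rho$, then $s_P-r_P$ changes by at most $4\rho$.

Let $\mathrm{Alt}(\theta)=\{\lambda\in\Theta:\mathcal C(\lambda)\ne\mathcal C(\theta)\}$. For $n\in\mathbb R_+^M$ put
$$|n|=\sum_m n_m,\qquad \|v\|_n^2=\frac12\sum_m n_m|v_m|^2,\qquad \psi(n,\theta)=\inf_{\lambda\in\mathrm{Alt}(\theta)}\|\lambda-\theta\|_n^2 .$$
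Call $n$ *feasible* for $\theta$ if $\psi(n,\theta)\ge1$. By homogeneity, the lower bound slope of [1], [6] is
$$T^*(\theta)=\Big(\max_{|w|=1}\psi(w,\theta)\Big)^{-1}=\min\{|n|:n\text{ is feasible for }\theta\}.$$

**Lemma 1.** *Let $\theta\in\Theta$, $P=\mathcal C(\theta)$ and $\mathcal A(\theta)=\{\lambda:r_P(\lambda)\ge s_P(\lambda)\}$.*

*(a) Suppose $\lambda\notin\mathcal A(\theta)$ has a split of width at least $u\ge0$. Let $i,j$ lie in different blocks and let $h=|\lambda_i-\lambda_j|$. Then a point of $\mathcal A(\theta)$ can be reached by moving arm $i$ alone, by at most $2(h-u)$.*

*(b) $\mathcal A(\theta)$ is the closure of $\mathrm{Alt}(\theta)$.*

*(c) $1/(2\Delta^2)\le T^*(\theta)\le32M/\Delta^2$.*

*Proof.* Section V-A. □

An algorithm is *$\delta$-PC* if, given any $\delta\in(0,1)$, it stops almost surely and errs with probability at most $\delta$ on every $\theta\in\Theta$. It runs in *polynomial time* if it is a randomized Turing machine, reading digits of the observations on demand, whose running time through round $t$ is polynomial in $M$, $t$, $\Lambda$ and the length of the integer parts of the observations. With $\tau$ denoting its number of pulls, it has *ratio* $\alpha(M)$ on a class $\mathcal I\subseteq\Theta$ if there are a polynomial $p$ and a constant $a<1$ such that
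$$\mathbb E_\theta[\tau]\le\alpha(M)\,T^*(\theta)\,\Lambda+p(M,1/\Delta)\,(1+\Lambda)^a\qquad\text{for all }\theta\in\mathcal I,\ \delta\in(0,1).\tag{1}$$
The polynomial remainder matters. Without it, an algorithm could hide an exponential computation behind exponentially many idle pulls.

Let $D(\theta)=M\Delta^{d+2}$. Our main classes are
$$\mathcal I(g)=\{\theta\in\Theta:\ \theta_m\in[0,1]^d\text{ for all }m,\ D(\theta)\ge g(M)\}.$$
Finally, $\mathcal N(\theta)$ is the least number of balls of radius $\Delta$ that cover the means of all arms in non-singleton clusters.

## III. The Anchor-and-Verify (A&V) Algorithm

A&V estimates the instance, computes a feasible allocation for the estimate, and checks the estimate on fresh samples. This explore-then-verify structure follows [12], [13]. The new ingredient is the computation of the allocation.

### A. Sampling Rule Design

Fix an estimate $x\in\Theta$. In this subsection $P,r,s,\Delta$ and $\mathcal A$ refer to $x$. Let $0<\eta\le1/64$ and $\rho=\eta\Delta$.

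*Anchors:* Among the arms in non-singleton clusters, choose a maximal set $Y$ whose means are pairwise more than $\rho$ apart. Every arm $u$ in a non-singleton cluster has an anchor $y(u)\in Y$ within distance $\rho$. Since $\rho<s$, the anchor lies in the same cluster.

*Elementary configurations:* These are of two types.

- **Type I.** At most four *free* arms take arbitrary positions. The others stay at $x$.
- **Type II.** The free arms are $i,j$ in different clusters and $m$ in a non-singleton cluster, where $m\in\{i,j\}$ is allowed. They take positions $z_i,z_j,z_m$. Put $h=|z_i-z_j|$. Each non-free arm $u$ in the cluster of $m$ moves radially away from $z_m$ by $(h-|x_u-z_m|)_+$, in a fixed direction if $x_u=z_m$. The others stay at $x$.

**Lemma 2.** *Let $\lambda\in\mathcal A$ satisfy $|\lambda_y-x_y|\le\rho$ for all $y\in Y$. Then there is an elementary $\lambda'\in\mathcal A$ with*
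$$|\lambda'_u-x_u|\le(1+32\eta)\,|\lambda_u-x_u|\qquad\text{for every arm }u.$$
*Moreover, $\lambda'$ is either of Type I, or of Type II with $m$ at distance at least $h$ from the rest of its cluster.*

*Proof.* Section V-B. □

*Allocation:* Put $W=\Delta\sqrt{2M/\eta}$ and $\xi=\eta\Delta/(32M)$. Let $\mathcal G$ be the set of elementary configurations $\lambda$ such that

- each free arm $u$ lies on the grid $x_u+(\xi/d)\mathbb Z^d$, within distance $3W$ of $x_u$; and
- $s_P(\lambda)-r_P(\lambda)\le4\xi$.

There are $(M/\eta)^{O(d)}$ candidates, and the second condition is checked with minimum spanning trees. Let $n^\circ$ solve the linear program
$$\min|n|\quad\text{subject to}\quad n\ge0,\qquad\|\lambda-x\|_n^2\ge1\ \text{ for all }\lambda\in\mathcal G,\tag{2}$$
and set
$$n^\eta_m=\Big(\frac{1+32\eta}{1-\eta}\Big)^2n^\circ_m+\frac{2}{W^2}+\frac{2}{\rho^2}\mathbf 1\{m\in Y\}.\tag{3}$$

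**Lemma 3.** *The allocation $n^\eta$ is well defined and feasible for $x$, and*
$$|n^\eta|\le(1+C\eta)\,T^*(x)+C\eta^{-(d+2)}\mathcal N(x)/\Delta^2 .$$

*Proof.* Section V-B. □

Let $n(x)$ be the allocation $n^\eta$ of least total among the powers of two $\eta\in[1/(128M),1/64]$.

### B. Theoretical Analysis

Set $\kappa=1/(4M)$ and
$$\varphi(q)=\frac{\log(1/q)+\frac{Md}{2}\log(1/\kappa)}{1-\kappa},\qquad q_\ell=\frac{16^{-\ell}}{1+\Lambda},\qquad b_\ell=\frac{\varphi(2^{-\ell}\delta)}{(1-2\kappa)^2}+\frac{\varphi(q_\ell)}{\kappa^2}.$$

**Algorithm 1** (A&V). For phases $\ell=1,2,\dots$, using fresh samples in every step:

1. *Pilot.* Pull each arm $\lceil2\cdot4^\ell\varphi(q_\ell)\rceil$ times. Let $x$ be the sample means.
2. If $x\notin\Theta$ or $\Delta(x)<2^{-\ell}$, go to the next phase.
3. Compute $n=n(x)$. If $|n|>\kappa^24^\ell$, go to the next phase.
4. *Test.* Pull each arm $m$ exactly $\lceil b_\ell n_m\rceil$ times. Let $\tilde x$ be the sample means.
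5. *Stopping and declaration.* If $\|\tilde x-x\|_n\le2\kappa$, stop and output $\mathcal C(x)$.

We describe the algorithm in exact arithmetic. Its estimates and comparisons tolerate errors that are small multiples of $\xi$, $\kappa$ or $2^{-\ell}$, so rounding sample means and square roots to polynomially many digits changes only constants.

**Theorem 1.** *Fix $d\ge1$. A&V is $\delta$-PC and runs in polynomial time. There is a polynomial $p$ such that, for all $\theta\in\Theta$, $\delta\in(0,1)$ and $\varepsilon\in[1/M,1]$,*
$$\mathbb E_\theta[\tau]\le\Big[(1+C\varepsilon)\,T^*(\theta)+C\varepsilon^{-(d+2)}\frac{\mathcal N(\theta)}{\Delta^2}\Big]\Lambda+p(M,1/\Delta)\log(e+\Lambda).\tag{4}$$

*Proof.* Section V-C. □

**Corollary 1.** *For a suitable $\varepsilon$, the bracket in (4) satisfies the following bounds.*

*(a) If all means lie in $[0,1]^d$, it is at most $(1+CD^{-1/(d+3)}+CD^{-1})\,T^*(\theta)$. Hence A&V has ratio $1+o(1)$ on $\mathcal I(g)$ if $g(M)\to\infty$, and ratio $O(1)$ if $g$ is a positive constant.*

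*(b) For every $\theta\in\Theta$, it is at most $C(s/\Delta)^{d+2}\,T^*(\theta)$. Hence, for each fixed $\gamma>0$, A&V has ratio $O(1)$ on the instances with $\Delta\ge\gamma s$.*

*Proof.* Section V-C. □

**Remark 1.** If all $M$ arms are allowed to be free in Type I, then Lemma 2 and the anchors are unnecessary. The proofs of Lemma 3 and Theorem 1 then give ratio $1+O(1/M)$ on all of $\Theta$, at exponential computational cost. The obstruction in Theorem 2 below is therefore computational.

## IV. Comparison with Existing Methods

### A. Known Algorithms

Table I lists the main computation and the guarantee of each method. A&V never evaluates $\psi$. Its linear program is large, and we make no claim about its practical speed.

| Algorithm | Main computation | Guarantee |
|---|---|---|
| ATBOC [6] | maximizes $\psi$ in each round | slope at most $2T^*$ |
| EBC [5] | closest alternatives in each round | slope arbitrarily near $T^*$, for a compact parameter set |
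| CEPE [4] | one closest alternative per round | optimal proportions, under smoothness and convergence assumptions |
| LUCBBOC, BOC-ELIM [6] | confidence bounds on gaps | gap-dependent bounds |
| A&V | $O(\log M)$ polynomial-size linear programs per phase | Corollary 1 |

TABLE I. Algorithms for single-linkage BOC.

### B. A Limit on All Polynomial-Time Algorithms

We use the randomized exponential time hypothesis (rETH) in the following form: no bounded-error randomized algorithm decides 3-SAT on $v$ variables in time $2^{o(v)}$.

**Theorem 2.** *Fix $d\ge2$ and $K\ge2$.*

*(a) For every $b>0$ there is $b'>0$ such that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time $\delta$-PC algorithm has ratio $O(M^{b'})$ on $\mathcal I(M^{-b})$.*

*(b) There is $B>0$ such that, under rETH, no polynomial-time $\delta$-PC algorithm has ratio $O(\log M)$ on $\mathcal I((\log M)^{-B})$.*

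*Proof.* Section V-D. □

**Remark 2.** The exponent $d+2$ has the same origin in both theorems. The cube has about $\Delta^{-d}$ cells of side $\Delta$, and locating one arm per cell to accuracy $\Delta$ costs about $\Delta^{-(d+2)}$. Since $T^*\ge cM$, this cost is negligible when $D$ is large. When $D$ is small, deciding which cells need that accuracy can encode satisfiability.

## V. Proofs

### A. Proof of Lemma 1

(a) Since $\lambda\notin\mathcal A(\theta)$, all distances between different blocks exceed $u$. Move $i$ to $z=\lambda_j+t(\lambda_i-\lambda_j)$, where $t\in[0,1]$. Its distance from $j$ becomes $th$. If $i$ belongs to the split block and $b$ is on the opposite side, then
$$|z-\lambda_b|^2=(1-t)|\lambda_j-\lambda_b|^2+t|\lambda_i-\lambda_b|^2-t(1-t)h^2\ge t^2h^2+(u^2-th^2).\tag{5}$$
Take $t=u^2/h^2$. The other distances across the split are at least $u\ge th$. So the split has width at least $th$, and the new configuration is in $\mathcal A(\theta)$. The move has length $(h^2-u^2)/h\le2(h-u)$.

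(b) The set $\mathcal A(\theta)$ is closed and contains $\mathrm{Alt}(\theta)$. Configurations with distinct pairwise distances belong to $\Theta$, so $\Theta$ is dense. It therefore suffices to approximate any $\lambda$ with $r_P=s_P=h$ by configurations with $r_P>s_P$.

Let $i,j$ attain $s_P$. If $h>0$, apply (5) to a widest split, with $u=h$ and $t$ slightly below 1. If $h=0$, slightly move an arm other than $i,j$ in a non-singleton block.

(c) By (a), some point of $\mathcal A(\theta)$ moves a single arm by at most $2\Delta$. This gives the lower bound. Every point of $\mathcal A(\theta)$ moves some arm by at least $\Delta/4$, so $n_m\equiv32/\Delta^2$ is feasible. □

### B. Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* Choose $i,j$ in different clusters and a split $(A,B)$ whose width under $\lambda$ is at least $h=|\lambda_i-\lambda_j|$. Every $u\in A\cup B$ satisfies
$$|x_u-\lambda_{y(u)}|\le2\rho.\tag{6}$$

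*Case 1: $h\le s-\Delta/2$.* One of $i,j$, say $i$, has moved by at least $\Delta/4$. Pick $a\in A$ and $b\in B$. Leave $a,b,i,j$ at their positions in $\lambda$, and return all other arms to $x$.

Assign each returned arm $u\in A\cup B$ to the side that contained $y(u)$. The other arms keep their sides. Both sides are nonempty, and by (6) the new split has width at least $(h-4\rho)_+$. By Lemma 1(a), a further move of $i$ by at most $8\rho=32\eta\cdot\Delta/4$ gives a point of $\mathcal A$. It is of Type I and satisfies the displacement bound.

*Case 2: $h>s-\Delta/2=r+\Delta/2$.* If $u,u'\in A\cup B$ and $|x_u-x_{u'}|\le r$, then (6) gives $|\lambda_{y(u)}-\lambda_{y(u')}|\le r+4\rho<h$. These two anchors are therefore on the same side. Such pairs connect the cluster, so all the anchors $y(u)$ lie on one side, say $B$.

At most one of $i,j$ belongs to this cluster. If one of them is in $A$, call it $m$. Otherwise take any $m\in A$. Let $\lambda'$ be the Type II configuration whose free arms $i,j,m$ have their positions in $\lambda$. Every other arm of the cluster is then at distance at least $h$ from $m$, so $\lambda'\in\mathcal A$.

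A non-free arm $u\in B$ moves no farther than under $\lambda$, because $|\lambda_u-\lambda_m|\ge h$ and the radial move is the shortest with this property. For a non-free $u\in A$, the point $\lambda_{y(u)}$ is at distance at least $h$ from both $\lambda_m$ and $\lambda_u$. By (6), the radial move is at most $2\rho$, whereas $|\lambda_u-x_u|\ge h-2\rho\ge2\rho$. □

*Proof of Lemma 3.* Let $n^*$ be optimal for $x$. By Lemma 1(a), every $\lambda\in\mathcal G$ is within $8\xi$, in one arm, of a point of $\mathcal A$. By Lemma 1(c), this difference has $n^*$-norm at most $32\xi\sqrt M/\Delta\le\eta$. Thus $n^*/(1-\eta)^2$ satisfies the constraints of (2), and
$$|n^\circ|\le T^*(x)/(1-\eta)^2\le50M/\Delta^2 .$$
The second terms of (3) sum to $\eta/\Delta^2\le2\eta T^*(x)$. Comparing volumes gives $|Y|\le(1+2/\eta)^d\mathcal N(x)$. This proves the bound on $|n^\eta|$.

Suppose that some $\lambda\in\mathcal A$ has $\|\lambda-x\|_{n^\eta}<1$. By (3), every arm moves by less than $W$ and every anchor by less than $\rho$. Take $\lambda'$ from Lemma 2. Round its free arms to the grid, with error at most $\xi$, and let $\lambda''$ be the resulting configuration of the same type. Its free arms are within $3W$ of their positions in $x$.

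In Type I, $s_P(\lambda'')-r_P(\lambda'')\le4\xi$ is immediate. In Type II, the new radius $h''$ is within $2\xi$ of $h$. The non-free arms in the cluster of $m$ are at distance at least $h''$ from $m$, and another free arm in that cluster is at distance at least $h-2\xi\ge h''-4\xi$. In both cases $\lambda''\in\mathcal G$.

Rounding changes the length of each displacement by at most $3\xi$. Therefore
$$1\le\|\lambda''-x\|_{n^\circ}\le(1+32\eta)\|\lambda-x\|_{n^\circ}+15\xi\sqrt M/\Delta\le(1+32\eta)\|\lambda-x\|_{n^\circ}+\eta .$$
By (3), $\|\lambda-x\|_{n^\eta}\ge1$, a contradiction. □

### C. Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Each phase solves $O(\log M)$ linear programs with $M^{O(d)}$ constraints, so the running time is polynomial. If $Z\sim\chi^2_{Md}$, then $\mathbb Ee^{(1-\kappa)Z/2}=\kappa^{-Md/2}$, and hence
$$\mathbb P\big(Z/2\ge\varphi(q)\big)\le q.\tag{7}$$
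Given $x$, the test satisfies $\|\tilde x-\theta\|_n^2\le Z/(2b_\ell)$ for such a $Z$.

*Correctness.* If $\mathcal C(x)\ne\mathcal C(\theta)$, feasibility gives $\|\theta-x\|_n\ge1$. Stopping then requires $\|\tilde x-\theta\|_n\ge1-2\kappa$. By (7) this has probability at most $2^{-\ell}\delta$. Summing over $\ell$ bounds the error probability by $\delta$.

*Good phases.* Call phase $\ell$ *good* if $\max_m|x_m-\theta_m|\le2^{-\ell}$ and, when the test is run, $\|\tilde x-\theta\|_n\le\kappa$. By (7), a phase is bad with conditional probability at most $2q_\ell$.

Suppose a good phase runs the test. Since $|n|\le\kappa^24^\ell$, we have $\|x-\theta\|_n\le\kappa$. So the algorithm stops, and $\mathcal C(x)=\mathcal C(\theta)$.

By the triangle inequality, $n/(1-\kappa)^2$ is feasible for $\theta$, and so $T^*(\theta)\le2\kappa^24^\ell$. An optimal $n^*$ for $\theta$ therefore has $\|x-\theta\|_{n^*}\le\kappa$. A second use of the triangle inequality gives $T^*(x)\le T^*(\theta)/(1-\kappa)^2$.

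Lemma 1(c) applied to $x$ gives $2^{-\ell}\le\sqrt2\kappa\Delta(x)\le\Delta(x)/8$. Thus $\Delta(x)$ is within a factor 2 of $\Delta=\Delta(\theta)$, and $\mathcal N(x)\le C\mathcal N(\theta)$. By Lemma 3 with $\eta\in[\varepsilon/128,\varepsilon/64]$, the total $|n|$ is at most the bracket in (4), for a suitable $C$. Taking $\eta=1/64$ also gives $|n|\le CM/\Delta^2$.

*Termination.* If the pilot error is at most $2^{-\ell}\le\Delta/8$, then $x\in\Theta$ and $\Delta(x)\ge\Delta/2$, so $|n(x)|\le CM/\Delta^2$. Hence there is $\ell_0\ge1$ with $4^{\ell_0}\le C(1+M^3/\Delta^2)$ such that every good phase $\ell\ge\ell_0$ runs the test. A phase $\ell>\ell_0$ is thus reached with probability at most $2q_{\ell-1}$. The algorithm stops almost surely, and its last phase has expected index at most $\ell_0+1$.

*Cost.* These probabilities bound the expected number of pilot pulls by $\mathrm{poly}(M,1/\Delta)\log(e+\Lambda)$. Also,
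$$b_\ell\le(1+C/M)\Lambda+\mathrm{poly}(M)\big(\ell+\log(e+\Lambda)\big).$$
Tests in bad phases therefore cost at most $\sum_\ell2q_\ell(b_\ell\kappa^24^\ell+M)\le\mathrm{poly}(M)$ in expectation. At most one test is run in a good phase, and it costs at most $b_\ell|n|+M$. Adding the three contributions and using $1/M\le\varepsilon$ gives (4). □

*Proof of Corollary 1.* (a) Moving any arm onto an arm of another cluster gives a point of $\mathcal A(\theta)$, with displacement at most $\sqrt d$. So $T^*(\theta)\ge2M/d$. Also $\Delta\le\sqrt d$ and $\mathcal N(\theta)\le C\Delta^{-d}$. The bracket is therefore at most $(1+C\varepsilon+C\varepsilon^{-(d+2)}/D)T^*(\theta)$. Take $\varepsilon=D^{-1/(d+3)}$, clipped to $[1/M,1]$. Since $D\le CM$, clipping from below affects only the constant.

(b) Among the arms in non-singleton clusters, choose a maximal set $Y'$ with pairwise distances at least $s$. For each $y\in Y'$, push the other arms of its cluster radially out of the open ball of radius $s$ around $\theta_y$. Each arm moves by at most $s$, and it moves in at most $3^d$ of these configurations.

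Fix a pair of arms attaining $s$. All but $2\cdot3^d$ of the configurations leave this pair in place, and so belong to $\mathcal A(\theta)$. Summing their feasibility constraints gives
$$|Y'|-2\cdot3^d\le3^ds^2T^*(\theta)/2 .$$
Since $s^2T^*\ge1/2$, we get $|Y'|\le Cs^2T^*$. Finally $\mathcal N(\theta)\le C(s/\Delta)^d|Y'|$, and we take $\varepsilon=1$. □

### D. Proof of Theorem 2

A split is cheap to widen if its close cross pairs can be pulled apart locally. It is expensive if it alternates along a long straight row of arms, because the required displacements then add up. We encode satisfiability as the existence of a split with no such row.

We reduce from planar monotone 3-SAT, which is NP-complete [14]. An instance comes with a crossing-free drawing in which the variables are disjoint segments of the horizontal axis. Each clause is a horizontal bar joined to its variables by at most three vertical legs. Clauses above the axis have only positive literals, and those below have only negative literals.

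By repeating legs and redrawing, we may assume that each bar has exactly three legs and runs from the first to the last. We may also assume that legs end at interior points of variable segments, and that all coordinates are multiples of 20 of polynomial size.

**Step 1: a labelled picture.** Take the integer points, or *pixels*, of a rectangle that contains the drawing with a margin. Label them by the variables and two further symbols $\top,\bot$, as follows.

- The segment of a variable $X$ and the legs attached to it get label $X$.
- Suppose a bar has legs at abscissae $p_1<p_2<p_3$, attached to $X_1,X_2,X_3$. Its pixels in $[p_1,p_2-2]$ get $X_1$, and those in $[p_2+2,p_3]$ get $X_3$. The pixels at $p_2\pm1$ are left as *openings*.
- If $(q,0)$ is the right end of the segment of $X$, then $(q,1)$ gets $X$ and $(q+1,1)$ gets $\bot$.
- All remaining pixels, including the openings, get $\top$ if they are strictly above the axis and $\bot$ otherwise.

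Add a frame of $\top$, of width at least 3, to obtain an $N\times N$ picture. We may assume that $N$ exceeds any given constant.

Each label is connected under horizontal and vertical adjacency. For variables this is clear. From a $\top$ pixel above the axis, go upward. When blocked by a bar, move along the row just beneath it to the opening beside its middle leg, and continue upward. That stretch of the row is free because the drawing has no crossings. The path ends in the frame. The same argument, going downward to the margin, applies to $\bot$.

Each variable contributes the horizontal word $\top X\bot$, in row 1. Each positive clause contributes $X_1\top X_2\top X_3$, and each negative clause contributes $X_1\bot X_2\bot X_3$. Given a division of the labels into two nonempty sides, call a word *tight* if every two consecutive letters are on opposite sides.

*The formula is satisfiable if and only if some division has no tight word.* Indeed, given a satisfying assignment, put the true variables with $\top$ and the false ones with $\bot$. No word is then tight. Conversely, if $\top$ and $\bot$ are on the same side, some variable is opposite to both, and its word is tight. If they are on different sides, the division defines an assignment, and a clause word is tight exactly when the clause is violated.

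**Step 2: folding the words.** Let $L=8N^4$. Replace each row by a *band* of $L+1$ copies, numbered $i=0,\dots,L$.

Consider a word $u_1\cdots u_k$, where $k\in\{3,5\}$, at horizontal offsets $y=0,\dots,k-1$. The pixels at offsets $-(k-1),\dots,-1$ also have label $u_1$. These windows of $2k-1$ pixels are disjoint for different words. Put $z(i)=1+\operatorname{dist}(i,(2k-2)\mathbb Z)$. In copy $i$, relabel offset $y$ of the window by $u_j$, where
$$j=\max\{z(i),1+y\}\ \text{ for }y\ge0,\qquad j=\min\{z(i),k+y\}\ \text{ for }y\le0 .$$
For $k=3$ and $i=0,\dots,4$ the indices are
$$\begin{matrix}1&1&1&2&3\\1&2&2&2&3\\1&2&3&3&3\\1&2&2&2&3\\1&1&1&2&3\end{matrix}$$
Call the resulting $N\times N(L+1)$ picture a *tile*. It has three properties.

**(T1)** *Each label is connected.* Copies $0$ and $L$ equal the original row. In copy $i$, index $j$ occupies offset $j-1$ if $z(i)<j$, offset $j-k$ if $z(i)>j$, and the whole interval $[j-k,j-1]$ if $z(i)=j$. Since $z$ changes by one at each step, index $j$ forms a connected set joining copy $0$ to copy $L$.

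**(T2)** *If a word is tight, its column $y=0$ consists of $L+1$ pixels on alternating sides.* This holds because the column has indices $z(i)$.

**(T3)** *If no word is tight, a vertical run of pixels on alternating sides has at most 16 pixels.* It suffices to show that any nine consecutive pixels in a column of one band include two adjacent pixels on the same side. Outside the windows the label is constant. Inside a window, nine pixels cover a full period of $z$. For $y\ge1$, the index does not change between $z=1$ and $z=2$. For $y\le-1$, it does not change between $z=k-1$ and $z=k$. For $y=0$, the claim holds because the word is not tight.

**Step 3: the bandit instance.** Let $\sigma=L^{-3}$, and let $U\ge L^3$ be an integer chosen in Step 6. We place $M=U^{d+2}$ arms, allowing equal means.

- *Sheets.* For each $e\in(2\mathbb Z\cap[0,U])^{d-2}$, put a $\lfloor U/N\rfloor\times\lfloor U/(N(L+1))\rfloor$ array of adjacent tiles in the plane $\mathbb R^2\times\{e\}$, with lower left pixel $(0,0,e)$. For $d=2$ there is one sheet. The label $\top$ is shared, and all other labels are private to a tile. Put an arm at every pixel, and at the midpoint of every two adjacent pixels with the same label. Midpoints inherit that label.
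- *Block.* Put an arm with label $\top$ at each point of $\frac1{2d}\mathbb Z^d$ in $[-U,0]\times[0,U]^{d-1}$. Let $o'$ be the arm at $(-U,0,\dots,0)$.
- *Singletons.* Put arms at $(-U-1-\sigma-2k,0,\dots,0)$ for $k=0,\dots,K-2$. Call the first one $o$.
- *Fillers.* So far there are at most $CU^d$ arms. Put all remaining arms at the centre of the block, with label $\top$.

The number $R$ of tiles satisfies $cU^d\le RN^2L\le CU^d$. The labelled arms form one cluster with $r\le1$, and $s=1+\sigma$. So this instance $\theta$ lies in $\Theta$ and has $\Delta\ge\sigma$.

By (T1), the arms of each label are connected by links of length at most $1/2$. Two arms with different labels are at distance at least $\sqrt5/2$, with two exceptions at distance exactly 1. These are adjacent pixels, and midpoints of opposite edges of a unit square.

**Step 4: satisfiable formulas give $T^*\ge T_1:=cU^dL^4$.** Fix a satisfying assignment and one tile. Let $A$ consist of the arms of that tile labelled $\bot$ or by a false variable. Let $B$ be the rest of the large cluster.

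For a pixel $p$ and $k\in\{1,2\}$, let $f_k(p)$ be the largest $j\ge0$ such that $p,p-e_k,\dots,p-je_k$ are pixels on alternating sides. Here $e_1,e_2$ are the first two coordinate vectors. Move $p$ by $\sigma(f_1(p)e_1+f_2(p)e_2)$, and move each midpoint by the average of the moves of its ends. The frame gives $f_1\le N$, and (T3) gives $f_2\le16\le N$. So each arm moves by at most $2N\sigma$, and only arms of this tile move.

If $p$ and $p+e_k$ are on opposite sides, then $f_k(p+e_k)=f_k(p)+1$. Their $k$th coordinates now differ by $1+\sigma$. By averaging, the same holds for the exceptional pairs of midpoints. All other cross pairs remain at distance at least $\sqrt5/2-4N\sigma>1+\sigma$. Since $o$ and $o'$ have not moved, the configuration is in $\mathcal A(\theta)$.

The $R$ tiles give configurations that move disjoint sets of arms. Every feasible allocation therefore has total at least $R/(2N^2\sigma^2)\ge cU^dL^5/N^4$, which is of order $U^dL^4$.

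**Step 5: unsatisfiable formulas give $T^*\le T_0:=CU^dL^3$.** Give each arm a tolerance $\rho_m$:

- $\sigma/4$ for $o$ and $o'$;
- $L\sigma/8$ for the two end pixels of the column $y=0$ of each window;
- $U/4$ for the fillers;
- $\sqrt\sigma/4$ for all other arms.

All tolerances except those of the fillers are at most $\sqrt\sigma/4$. Put $n_m=2/\rho_m^2$. Then
$$|n|\le C\big(L^6+RN^2L^4+M/U^2+U^dL^3\big)\le CU^dL^3 .$$

To prove feasibility, suppose that $\lambda\in\mathcal A(\theta)$ moves every arm by less than its tolerance. In $\theta$, all inter-cluster distances other than that of $o,o'$ are at least $\sqrt{1+1/(4d^2)}$. The fillers stay at least $U/4$ inside the block. Hence $s_P(\lambda)>1+\sigma/2$, and the large cluster has a split of width greater than $1+\sigma/2$.

Links of length at most $1/2$ between non-filler arms stay shorter than 1. Each filler also remains within distance 1 of some block arm. So the split keeps every label on one side, and it divides the labels of some tile nontrivially. By Step 1 that tile has a tight word, and (T2) gives an alternating column.

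Consider two consecutive pixels of this column. Under $\lambda$, their difference vector is within $\sqrt\sigma/2$ of $e_2$ and has length greater than $1+\sigma/2$. Its second coordinate is thus positive and exceeds
$$\sqrt{(1+\sigma/2)^2-\sigma/4}\ge1+\sigma/4 .$$
Summing over the $L$ pairs, the displacements of the two end pixels differ by more than $L\sigma/4$. This contradicts their tolerances, so $n$ is feasible.

**Step 6: the reduction.** Translate the instance and scale it by $1/(3U)$, so that it lies in $[0,1]^d$. This multiplies $T^*$ by $9U^2$, and we multiply $T_0,T_1$ by the same factor. Then
$$T_1/T_0\ge cL,\qquad D(\theta)\ge(3L^3)^{-(d+2)},\tag{8}$$
and $T_1$ and $1/\Delta$ are at most polynomial in $M$.

Suppose a polynomial-time $\delta$-PC algorithm has ratio $\alpha=o(L)$ on these instances. Choose $\Lambda\ge10$, polynomial in $M$, so large that the remainder in (1) is at most $T_0\Lambda$. Simulate the algorithm on $\theta$ for at most $t_0=\lfloor T_1\Lambda/10\rfloor$ pulls. Let $E$ be the event that it stops by then and outputs $\mathcal C(\theta)$.

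If the formula is unsatisfiable, then $\mathbb E_\theta[\tau]\le(\alpha+1)T_0\Lambda\le T_1\Lambda/100$ for large $N$. Markov's inequality gives $\mathbb P_\theta(E)\ge0.9-\delta$.

Now suppose it is satisfiable. Let $\bar n_m$ be the expected number of pulls of arm $m$ by time $\min(\tau,t_0)$. The change-of-measure inequality [15, Lemma 1] states that
$$\|\lambda-\theta\|_{\bar n}^2\ge\mathrm{kl}\big(\mathbb P_\theta(E),\mathbb P_\lambda(E)\big),$$
where $\mathrm{kl}$ is the binary relative entropy. For $\lambda\in\mathrm{Alt}(\theta)$ we have $\mathbb P_\lambda(E)\le\delta$, so the right side is at least $\mathbb P_\theta(E)\Lambda-\log2$. The infimum of the left side over $\mathrm{Alt}(\theta)$ is at most $t_0/T^*(\theta)\le\Lambda/10$. Hence $\mathbb P_\theta(E)\le0.2$.

The Gaussian digits read by the algorithm can be generated in polynomial time with total variation error below $0.01$. The simulation therefore decides satisfiability with bounded error in time polynomial in $M$. It remains to choose $U$.

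For (a), take $U=L^k$ with an integer $k\ge\max(3,4/b)$. Then $M$ is polynomial in $N$, and (8) gives $D\ge M^{-b}$. With $b'=1/(2k(d+2))$ we have $M^{b'}=\sqrt L=o(L)$. An algorithm with ratio $O(M^{b'})$ would thus put NP inside BPP.

For (b), NP-completeness maps a 3-SAT formula on $v$ variables to a picture with $N\le v^k$, for some constant $k\ge1$. Put $\beta=1/(2k)$ and $U=2^{\lceil N^\beta\rceil}$, which exceeds $L^3$ for large $N$. Then $\log M=\Theta(N^\beta)=o(L)$, and (8) gives $D\ge(\log M)^{-B}$ for a constant $B$. An algorithm with ratio $O(\log M)$ would decide 3-SAT in time $2^{O(\sqrt v)}$, contrary to rETH. □

**Remark 3.** The allocation $n$ of Step 5 can be written down without solving the formula. It has $\psi(n,\theta)\ge1$ in the unsatisfiable case and $\psi(n,\theta)\le T_0/T_1$ in the satisfiable case. So, already in the plane, the stopping statistic on which CEPE relies is NP-hard to approximate within some fixed power of $M$.

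## VI. Conclusion

For Gaussian single-linkage bandit clustering in a fixed dimension $d\ge2$, with means in the unit cube, the quantity $M\Delta^{d+2}$ determines when polynomial time is compatible with optimal sample complexity. When it is large, a net of anchors reduces the alternatives to a polynomial family, and A&V attains the lower bound slope up to a factor $1+o(1)$. When it may be polynomially small, every polynomial-time algorithm loses a polynomial factor on some instances, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Under rETH the threshold is located up to a polylogarithmic factor. We have not determined the exact loss as a function of $M\Delta^{d+2}$ below the threshold, nor whether the running time above it can be made nearly linear in $M$.
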